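# Exact minimax risk of multi-target shrinkage for a large Gaussian precision matrix

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suppose that a $p\times p$ precision matrix lies within given normalized Frobenius distances of $k$ nonrandom positive definite targets, where the spectral norms of the targets and the smallest distance are bounded. For $n$ Gaussian observations with $p/n\to c\in(0,\infty)$ and $\log k=o(p^2)$, we determine the minimax Frobenius risk over all estimators up to $o(1)$. For $c<1$ it is attained, without knowledge of the distances, by a convex combination of the unbiased sample precision matrix and the targets, plus a multiple of the identity. In this case the condition on $k$ is sharp. If also the targets are well conditioned and the minimax risk does not vanish, then shrinking the covariance matrix linearly with bounded weights and inverting is strictly worse. For $c\ge1$ a nonrandom convex combination of the targets is asymptotically minimax. We also give the corresponding formula for the covariance matrix.

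**Keywords:** Frobenius norm; least favourable prior; linear shrinkage estimator; minimax risk; multiple target matrices; precision matrix

## 1. Introduction

A statistician who needs a large precision matrix often has several guesses at it, such as a factor model, a sector model and estimates from earlier periods. None of them is exact, and the sample estimate is inconsistent when the dimension $p$ is comparable with the sample size $n$. The question is how to combine these sources.

Linear shrinkage averages them. Ledoit and Wolf [1] and Bodnar et al. [2] developed it for the covariance matrix with one target. Bartz et al. [3], Lancewicki and Aladjem [4] and Gray et al. [5] allowed several targets. Bodnar et al. [6] shrank the inverse sample covariance matrix directly, and Xue and Wang [7] extended that estimator to $k$ targets with weights in a simplex. In their simulations it generally outperformed nonlinear shrinkage, single-target shrinkage and the inverse of a shrunken covariance matrix. They asked how many targets should be used and which ones, what happens for $p>n$, and how multi-target covariance shrinkage followed by inversion would perform.

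Optimality in this literature is relative to a class of estimators fixed in advance. The class is linear in [1,2,6,7] and rotation-equivariant in Ledoit and Wolf [8] and Ding et al. [9]. Bodnar and Parolya [10] and Bodnar et al. [11] use linear and polynomial functions of generalized inverses. Rotation equivariance is justified when the problem is rotation invariant, but nonscalar targets destroy that symmetry. These results therefore leave open whether some other function of the sample and the targets has a better guarantee.

Comparisons with all estimators are available in other settings. James and Stein [12] and Efron and Morris [13] obtained exact minimax results for other losses. Cai et al. [14] and Lee and Lee [15] obtained minimax rates for sparse precision matrices and unstructured covariance matrices, respectively. For a normal mean in a ball, the exact asymptotic minimax risk follows from Pinsker [16], and the James–Stein estimator attains it; see Beran [17]. We know of no such result for a precision matrix with general targets when $p/n\to c>0$.

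This paper proves one for Gaussian data and bounded targets. The only information about the precision matrix is a bound on its distance from each target. Section 2 gives the minimax risk when $\log k=o(p^2)$ and shows that multi-target linear shrinkage attains it. Thus the linear form and the nonnegative weights used in [7] arise as the solution of an unrestricted problem. Section 3 treats the number and choice of targets and the three competitors of [7]. The appendix contains the proofs.

The upper bound uses familiar ideas: shrinkage towards a convex set (Bock [18]) and convex aggregation (Tsybakov [19]). The geometry is that of the smallest ball containing an intersection of balls (Beck [20]). The main step is the lower bound. It follows Pinsker's strategy, with a matrix beta prior whose conjugacy is known from state-space models (Uhlig [21]; Windle and Carvalho [22]). We show that this prior is asymptotically least favourable, even when the targets do not commute.

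## 2. Minimax multi-target linear shrinkage estimator

Let $X_n$ be a $p\times n$ matrix with independent $N(0,\Sigma_n)$ columns. Put $S_n=X_nX_n'/n$ and $\Theta=\Sigma_n^{-1}$. Limits are taken as $n\to\infty$ with $p/n\to c\in(0,\infty)$. For $p\times p$ matrices we write
$$\langle A,B\rangle=\frac1p\,tr(AB'),\qquad |A|^2=\langle A,A\rangle,\qquad \bar A=\frac1p\,tr A .$$
The spectral norm is $\|A\|$, the trace norm is $\|A\|_{tr}$, and $\|A\|_F^2=p|A|^2$. The Wishart law with $m$ degrees of freedom and scale $\Psi$ is $W_p(m,\Psi)$.

Given targets $\Pi_1,\dots,\Pi_k$ and radii $\tau_1,\dots,\tau_k\in[0,\infty]$, all of which may depend on $n$, define
$$\mathcal F_n=\{\Theta\succ0:\ |\Theta-\Pi_i|\le\tau_i\ \text{ for } i=1,\dots,k\},\qquad R_n=\inf_{\tilde\Theta}\sup_{\Theta\in\mathcal F_n}\mathrm E|\tilde\Theta-\Theta|^2 .$$
The infimum is over all measurable functions of $X_n$, which may use the targets and the radii. An infinite radius means that nothing is assumed about that target. We use two conditions, in which $L$ is a fixed constant.

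**(C1)** The targets are nonrandom and positive definite, with $\|\Pi_i\|\le L$. Also $\min_i\tau_i\le L$, and $\mathcal F_n$ is not empty.

**(C2)** $\log k=o(p^2)$.

The eigenvalues of $\Theta$ are not assumed to be bounded away from zero or infinity.

For a symmetric matrix $M$, let
$$t(M)=\min_{i\le k}\{\tau_i^2-|M-\Pi_i|^2\}.$$
This measures the room that the constraints leave around $M$, and $\mathcal F_n=\{M\succ0:t(M)\ge0\}$. Let $\varphi(t,v)=tv/(t+v)$, with $\varphi(t,\infty)=t$. For $\kappa\in(0,\infty]$ put
$$\rho_n(\kappa)=\max_{M\in\mathcal F_n}\varphi\big(t(M),\,\kappa\bar M^2\big). \tag{1}$$
When $\rho_n(\kappa)>0$, its reciprocal is the minimum of the convex function $1/t(M)+1/(\kappa\bar M^2)$. The next lemma reduces this problem to the closed convex set
$$\mathcal C=\Big\{\sum_i\lambda_i\Pi_i+\delta I:\ \lambda_i\ge0,\ \sum_i\lambda_i=1,\ \delta\ge0\Big\}.$$
We write $P_{\mathcal C}$ for the Frobenius projection onto $\mathcal C$.

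**Lemma 1.** *Assume (C1).*

*(i) If $A$ is symmetric and $M=P_{\mathcal C}A$, then $t(M)\ge t(A)+|A-M|^2$ and $\bar M\ge\bar A$.*

*(ii) The maximum in (1) is attained at some $M_n\in\mathcal C$. The maximizer is unique if $\rho_n(\kappa)>0$.*

*(iii) The function $t$ has a unique maximizer $M^\circ$, which is a convex combination of the targets. Every $\Theta\in\mathcal F_n$ satisfies $|\Theta-M^\circ|^2\le t(M^\circ)=\rho_n(\infty)$.*

Let $\kappa_n=p/(n-p)$ if $n>p$, and $\kappa_n=\infty$ otherwise. For $n>p+1$, the matrix $U=\frac{n-p-1}{n}S_n^{-1}$ is unbiased for $\Theta$. Our estimator is
$$\hat\Theta=\hat\alpha U+(1-\hat\alpha)\hat M,\qquad \hat M=P_{\mathcal C}U,\qquad \hat\alpha=\Big(1-\frac{\kappa_n\bar U^2}{|U-\hat M|^2}\Big)_+ , \tag{2}$$
with $\hat\alpha=0$ if $U=\hat M$. It is positive definite, requires one quadratic program, and does not use the radii. It has the form studied by Xue and Wang [7], except that $U$ replaces $S_n^{-1}$ and a nonnegative multiple of $I$ is added.

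**Theorem 1.** *Let $c<1$, let the targets be as in (C1), and assume (C2). For each fixed $K$, uniformly over $\Theta\succ0$ with $|\Theta|\le K$,*
$$\mathrm E|\hat\Theta-\Theta|^2\le\varphi\big(|\Theta-P_{\mathcal C}\Theta|^2,\ \kappa_n\bar\Theta^2\big)+o(1).$$

Our main result is that no estimator has an asymptotically better guarantee on $\mathcal F_n$.

**Theorem 2.** *Assume (C1) and (C2). For every $c\in(0,\infty)$,*
$$R_n=\rho_n(\kappa_n)+o(1). \tag{3}$$

*(i) If $c<1$, the estimator (2) satisfies $\sup_{\Theta\in\mathcal F_n}\mathrm E|\hat\Theta-\Theta|^2=R_n+o(1)$.*

*(ii) If $c\ge1$, then $R_n=t(M^\circ)+o(1)$, and the nonrandom estimator $M^\circ$ attains this value.*

For $c<1$, one estimator is therefore asymptotically minimax for all radii allowed by (C1) at once. Knowing which targets are accurate would not improve the worst-case risk.

For $c<1$ the result does not depend on ill-conditioned matrices. If $\Pi_i\succeq L^{-1}I$ for all $i$, then (3) remains true when $\mathcal F_n$ is restricted to matrices with spectrum in a suitable interval $[h_0,h_1]\subset(0,\infty)$, depending only on $L$ and $c$. We verify this in the proof. Part (ii) concerns the worst case over the full class. It does not say that the data are useless at a particular $\Theta$.

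The lower bound rests on a prior under which direct linear shrinkage is exactly the posterior mean. The next lemma is a form of the beta–Wishart identity; compare Proposition 2 of Windle and Carvalho [22].

**Lemma 2.** *Let $r=n-p-1$, let $a$ be an integer with $1\le a<r$, and let $M\succ0$. Put $\alpha_n=a/r$ and $Q=(1-\alpha_n)M$. For independent $W_0\sim W_p(n-a,I)$ and $V\sim W_p(a,I)$, set*
$$\Theta=Q^{1/2}\big(I+W_0^{-1/2}VW_0^{-1/2}\big)Q^{1/2},\qquad W=Q^{-1/2}W_0Q^{-1/2}.$$
*Then $W\mid\Theta\sim W_p(n,\Theta^{-1})$. Hence, if the law of $\Theta$ is used as a prior, $(\Theta,nS_n)$ has the law of $(\Theta,W)$ and*
$$\mathrm E[\Theta\mid X_n]=\alpha_nU+(1-\alpha_n)M .$$

The estimator $M^\circ$ in Theorem 2(ii) uses the radii. For $c>1$ such knowledge is needed in general.

**Theorem 3.** *Let $c>1$. There are two targets and two choices of radii, each satisfying (C1), such that no sequence of estimators has worst-case risk $R_n+o(1)$ on both of the resulting classes.*

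The proof uses precision matrices whose smallest eigenvalues tend to zero, so it leaves open adaptation under spectral bounds.

The same method settles the covariance problem of [1–5] in the Gaussian case. There is no transition at $c=1$.

**Theorem 4.** *Assume (C1) and (C2), and let $c\in(0,\infty)$. Then*
$$\inf_{\tilde\Sigma}\sup_{\Sigma_n\in\mathcal F_n}\mathrm E|\tilde\Sigma-\Sigma_n|^2=\rho_n(p/n)+o(1).$$
*This value is attained by (2) with $U$ replaced by $S_n$ and $\kappa_n$ by $p/n$.*

## 3. Target selection and comparison of estimators

This section draws the consequences of Theorem 2 for the questions raised in [7]. The comparisons are theoretical, and no simulations are reported. Throughout, $\rho_n=\rho_n(\kappa_n)$ and $M_n$ is the corresponding maximizer in (1).

### 3.1. Choice and number of targets

Formula (1) says exactly when a further target lowers $\rho_n$.

**Corollary 1.** *Assume (C1) and $\rho_n>0$. Add a target $\Pi$ with radius $\tau$, so that (C1) still holds. Then $\rho_n$ strictly decreases if and only if*
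$$\tau^2<t(M_n)+|\Pi-M_n|^2 .$$

A target with a large error bound can thus be useful if it is far from the current combination $M_n$.

For example, let the targets have common normalized trace $s$, common radius $\tau$ and common pairwise distance $d$. The maximum of $t$ over their convex hull is then at their average, and Lemma 1(ii) gives
$$\rho_n=\max_{0\le\delta\le\sqrt{t_k}}\varphi\big(t_k-\delta^2,\ \kappa_n(s+\delta)^2\big),\qquad t_k=\tau^2-\frac{k-1}{2k}\,d^2 .$$
So the $k$ targets are worth one target of squared radius $t_k$. If $c=1/2$ and $s=t_k=1$, the limiting maximizer is $\delta=1/3$ and $R_n\to16/27$.

For $c<1$, the condition on the number of targets cannot be weakened.

**Theorem 5.** *For every $c\in(0,1)$ and $\gamma>0$, there are $k\le e^{\gamma p^2}$ targets and radii satisfying (C1) for which $\limsup(R_n-\rho_n)<0$.*

### 3.2. Comparison with other estimators

The benchmarks in [7] are an inverted linear covariance estimator (OLSE), nonlinear eigenvalue shrinkage (EV) and single-target shrinkage (ONE). The next theorem covers these three types, including the multi-target OLSE, with tuning that may depend on both the data and the radii.

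**Theorem 6.** *Let $c<1$. Assume (C1), (C2), $\Pi_i\succeq L^{-1}I$ for all $i$, and $\liminf\rho_n>0$. Fix $K$. Then*
$$\liminf\Big(\sup_{\Theta\in\mathcal F_n}\mathrm E|\tilde\Theta-\Theta|^2-R_n\Big)>0$$
*in each of the following cases.*

*(a) $\tilde\Theta=(\beta_0S_n+\sum_{j=1}^{\ell}\beta_j\Psi_j)^{-1}$. Here the $\Psi_j$ are nonrandom symmetric matrices with $\|\Psi_j\|\le K$, $\log\ell=o(p^2)$, and the data-dependent weights satisfy $\sum_{j\ge0}|\beta_j|\le K$ and make the matrix invertible.*

*(b) $\tilde\Theta$ commutes with $S_n$, and $\liminf|M_n-\bar M_nI|>0$.*

*(c) $\tilde\Theta=\beta_0U+\beta_1\Pi_j+\beta_2I$, with a data-dependent index $j$ and data-dependent weights bounded by $K$, and the distance from $M_n$ to $\bigcup_i\mathrm{span}(\Pi_i,I)$ is bounded away from zero.*

By Theorems 2, 4 and 6(a), the order of shrinkage and inversion matters. Linear covariance shrinkage is asymptotically minimax for the covariance matrix. Under the conditions of Theorem 6, its inverse is not asymptotically minimax for the precision matrix, while direct shrinkage is.

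## 4. Conclusions

For Gaussian data and $e^{o(p^2)}$ bounded targets, the minimax Frobenius risk of a large precision matrix is given asymptotically by the convex program (1). When $c<1$, multi-target linear shrinkage attains it without knowing the accuracy of any target. The formula also identifies the useful targets.

Two problems remain open here. One is the exact risk for $c\ge1$ under fixed spectral bounds. The other is the formula that replaces (3) when $c<1$ and $\log k$ is of order $p^2$.

## Appendix

Call a sequence of random symmetric $p\times p$ matrices $\Delta$ *regular with variance $\kappa$* if:

- its law is invariant under orthogonal conjugation;
- $\limsup\mathrm E\|\Delta\|^4<\infty$;
- $\bar\Delta\to0$ and $|\Delta|^2\to\kappa$ in probability.

We use the following standard facts (Bai and Silverstein [23]; for the tail bounds, Halko et al. [24]). Let $W_0\sim W_p(m,I)$ with $p/m\to y\in(0,\infty)$. The spectral distribution of $W_0/m$ converges to the Marchenko–Pastur law $\mu_y$. The norm $\|W_0/m\|$ converges in probability to a finite constant, and each of its moments is eventually bounded. If $y<1$, the same holds for $\|mW_0^{-1}\|$. Computing moments of $\mu_y$ gives
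$$\begin{aligned}&W_0/m-I\ \text{ is regular with variance } y,\\ &(m-p-1)W_0^{-1}-I\ \text{ is regular with variance } y/(1-y)\ \text{ if } y<1.\end{aligned} \tag{A1}$$

**Lemma A1.** *Let $\Delta$ be regular with variance $\kappa$, fix $K$, and let $\log\ell=o(p^2)$. Uniformly over nonrandom $B\succeq0$ with $|B|\le K$ and nonrandom symmetric $A_1,\dots,A_\ell$ with $\|A_j\|\le K$, the matrix $Y=B^{1/2}\Delta B^{1/2}$ satisfies*
$$\mathrm E\max_j\langle Y,A_j\rangle^2\to0,\qquad \mathrm E\langle Y,B\rangle^2\to0,\qquad \mathrm E\big||Y|^2-\kappa\bar B^2\big|\to0 .$$

**Proof.** By uniform integrability, $\mathrm E\bar\Delta^2\to0$ and $\mathrm E\big||\Delta|^2-\kappa\big|\to0$. The scalar part of $\Delta$ contributes $\bar\Delta B$ to $Y$, which tends to zero in mean square. So we may assume $\bar\Delta=0$.

In law, $\Delta=ODO'$, where $D$ is diagonal with trace zero and $O$ is an independent Haar element of $SO(p)$. Condition on $D$. If $f$ is $\Lambda$-Lipschitz for $\|\cdot\|_F$, then (Meckes [25], Theorem 5.17)
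$$\Pr\big(|f(O)-\mathrm Ef(O)|\ge x\big)\le2\exp\{-(p-2)x^2/(24\Lambda^2)\}.$$
For symmetric $C$, the function $\langle ODO',C\rangle$ has mean zero and $\Lambda\le2\|D\||C|/\sqrt p$. Hence, with an absolute constant $C_0$,
$$\mathrm E\big[\max_{j\le\ell}\langle\Delta,C_j\rangle^2\mid D\big]\le C_0\|D\|^2\max_j|C_j|^2\,\frac{\log(2\ell)}{p^2}.$$
The first limit follows with $C_j=B^{1/2}A_jB^{1/2}$, since $|C_j|\le|A_jB|\le K^2$. The second follows with the single matrix $C=B^2$, since $|B^2|\le K^2\sqrt p$.

The function $|Y|^2=p^{-1}tr(\Delta B\Delta B)$ has $\Lambda\le4\|D\|^2\|B\|\|B\|_F/p\le4\|D\|^2K^2$. Its conditional variance is therefore $O(\|D\|^4/p)$.

It remains to find its conditional mean. The symmetric matrices of trace zero form an irreducible representation of $SO(p)$ of dimension $(p^2+p-2)/2$. So the covariance operator of $ODO'$ is a multiple of the identity on this space. The sum of $\|B^{1/2}AB^{1/2}\|_F^2$ over a $\|\cdot\|_F$-orthonormal basis of the space is $\frac12\{(trB)^2+trB^2\}-|B|^2$. Thus
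$$\mathrm E\big[|Y|^2\mid D\big]=|D|^2\,\frac{p^2\bar B^2+(p-2)|B|^2}{p^2+p-2},$$
which gives the third limit. □

**Proof of Lemma 1.** (i) The projection satisfies $\langle A-M,C-M\rangle\le0$ for all $C\in\mathcal C$. Taking $C=\Pi_i$ gives $|A-\Pi_i|^2\ge|A-M|^2+|M-\Pi_i|^2$, and hence the first claim. Taking $C=M+I$ gives the second.

(ii) By (i), $P_{\mathcal C}$ maps $\mathcal F_n$ into the compact set $\{M\in\mathcal C:t(M)\ge0\}\subset\mathcal F_n$ and does not decrease the objective. So the maximum is attained there. The function $t(M)+|M|^2$ is a minimum of affine functions, hence concave. Therefore $t$ is strictly concave, and $1/t(M)+1/(\kappa\bar M^2)$ is strictly convex where $t(M)>0$ and $\bar M>0$. This gives uniqueness.

(iii) The same concavity gives a unique maximizer $M^\circ$, and $t(A)\le t(M^\circ)-|A-M^\circ|^2$ for all symmetric $A$. Since $t(\Theta)\ge0$ on $\mathcal F_n$, the distance bound follows. The first inequality of (i) also holds for the projection onto the convex hull of the targets, so $M^\circ$ lies in that hull. □

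**Proof of Lemma 2.** We have $W\sim W_p(n-a,Q^{-1})$. Given $W$, we can write $\Theta=Q+ZZ'$, where $Z$ has $a$ independent $N(0,W^{-1})$ columns. The joint density of $(W,Z)$ is proportional to
$$(\det W)^{(n-a-p-1)/2}e^{-tr(QW)/2}\,(\det W)^{a/2}e^{-tr(WZZ')/2}=(\det W)^{(n-p-1)/2}e^{-tr(W\Theta)/2}.$$
So the law of $W$ given $Z$ is $W_p(n,\Theta^{-1})$, which depends on $Z$ only through $\Theta$. Finally, $\mathrm E[\Theta\mid W]=Q+aW^{-1}$, the statistic $S_n$ is sufficient, and $U=r(nS_n)^{-1}$. □

**Proof of Theorem 1.** Let $N=U-\Theta$, $\hat v=\kappa_n\bar U^2$ and $\kappa=c/(1-c)$. By (A1), $N=\Theta^{1/2}\Delta\Theta^{1/2}$, where $\Delta$ is regular with variance $\kappa$ and its law does not depend on $\Theta$.

The pair $(\hat\alpha,\hat M)$ minimizes
$$J(\alpha,M)=(2\alpha-1)\hat v+(1-\alpha)^2|U-M|^2$$
over $[0,1]\times\mathcal C$. Expanding the square gives
$$|\alpha U+(1-\alpha)M-\Theta|^2-J(\alpha,M)=(2\alpha-1)(|N|^2-\hat v)+2(1-\alpha)\langle N,M-\Theta\rangle. \tag{A2}$$

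Put $M_0=P_{\mathcal C}\Theta$. If $P_{\mathcal C}A=\sum\lambda_i\Pi_i+\delta I$ with $\delta>0$, then $P_{\mathcal C}A$ and $A$ have the same trace, so $\delta\le\bar A$. Hence, for $M=\hat M$ and for $M=M_0$, the absolute value of (A2) is at most
$$\zeta=\big||N|^2-\hat v\big|+2|\langle N,\Theta\rangle|+2\max_i|\langle N,\Pi_i\rangle|+2(\bar U+\bar\Theta)|\bar N| .$$
Apply Lemma A1 with $B=\Theta$ and the matrices $I,\Pi_1,\dots,\Pi_k$. Since $\bar U=\bar\Theta+\bar N$, it gives $\mathrm E\zeta\to0$ and $\mathrm E|N|^2=\kappa_n\bar\Theta^2+o(1)$, uniformly in $\Theta$.

For nonrandom $\alpha\in[0,1]$, use $J(\hat\alpha,\hat M)\le J(\alpha,M_0)$ and $\mathrm EN=0$ to obtain
$$\mathrm E|\hat\Theta-\Theta|^2\le\alpha^2\mathrm E|N|^2+(1-\alpha)^2|\Theta-M_0|^2+2\mathrm E\zeta .$$
Minimizing over $\alpha$ completes the proof. □

**Proof of Theorem 2.** In Steps 1–4 we take $c<1$ and $\kappa=c/(1-c)$. Write $\rho_n=\rho_n(\kappa_n)$.

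*Step 1: upper bound.* Let $\Theta\in\mathcal F_n$ and $M_0=P_{\mathcal C}\Theta$. Then $|\Theta|\le2L$. By Lemma 1(i), $|\Theta-M_0|^2\le t(M_0)$ and $\bar\Theta\le\bar M_0$. In particular $M_0\in\mathcal F_n$. Since $\varphi$ is nondecreasing in both arguments, Theorem 1 gives
$$\sup_{\Theta\in\mathcal F_n}\mathrm E|\hat\Theta-\Theta|^2\le\rho_n+o(1).$$

*Step 2: the prior.* Let $M=M_n\in\mathcal C$ be a maximizer in (1). Its coefficient of $I$ is at most $\bar M\le2L$, so $\|M\|\le3L$. Also $t(M)\le L^2$. It suffices to prove the lower bound along subsequences on which $t(M)\to t_0$ and $\kappa_n\bar M^2\to v$. If $t_0v=0$, then $\rho_n\to0$ and there is nothing to prove. Otherwise put $\alpha=t_0/(t_0+v)\in(0,1)$.

Take the prior of Lemma 2 with $\alpha_n=a/r\to\alpha'\in(0,1)$, and set
$$\Delta_1=(r-a)W_0^{-1}-I,\qquad \Delta_2=V/a-I,\qquad B=\alpha_n(I+\Delta_1).$$
By (A1), the independent matrices $\Delta_1$ and $\Delta_2$ are regular with variances $\kappa/(1-\alpha')$ and $\kappa/\alpha'$. Substituting in Lemma 2 gives
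$$U-M=M^{1/2}\Delta_1M^{1/2},\qquad \Theta-M=M^{1/2}\Delta M^{1/2},\qquad \Delta=\alpha_n\Delta_1+B^{1/2}\Delta_2B^{1/2}. \tag{A3}$$

Apply Lemma A1 to $\Delta_2$, conditionally on $W_0$. This is allowed because $|B|$ converges in probability to a constant. The last term in (A3) is asymptotically orthogonal to $I$ and $B$, hence to $\Delta_1$. Its squared norm tends to $(\kappa/\alpha')\alpha'^2=\kappa\alpha'$. Also $\Delta$ is orthogonally invariant, and $\mathrm E\|\Delta\|^4$ is eventually bounded by independence. So $\Delta$ is regular with variance
$$\frac{\alpha'^2\kappa}{1-\alpha'}+\kappa\alpha'=\frac{\kappa\alpha'}{1-\alpha'} .$$
A second application of Lemma A1, using (C2), gives
$$|\Theta-M|^2\to\frac{v\alpha'}{1-\alpha'},\qquad \max_i|\langle\Theta-M,M-\Pi_i\rangle|\to0\qquad\text{in }L^1 . \tag{A4}$$

Expanding each $|\Theta-\Pi_i|^2$ around $M$ yields
$$t(\Theta)\ge t(M)-|\Theta-M|^2-2\max_i|\langle\Theta-M,M-\Pi_i\rangle| .$$
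If $\alpha'<\alpha$, the first limit in (A4) is less than $t_0$. So the event $G=\{\Theta\in\mathcal F_n\}$ has probability tending to one for $a=\lfloor\alpha'r\rfloor$ and each fixed $\alpha'\in(0,\alpha)$. By a diagonal argument we can choose $a$ such that $a/r\to\alpha$ and still $\Pr(G)\to1$. Fix this choice. Then (A4) holds with $\alpha'=\alpha$, so $\mathrm E|\Theta-M|^2\to t_0$.

*Step 3: the Bayes risk.* Let $\Theta^B=M+\alpha_n(U-M)$ be the posterior mean, and now let $N=\Theta^B-\Theta$. Since $\mathrm E[N\mid X_n]=0$ and $\mathrm E[U\mid\Theta]=\Theta$,
$$\mathrm E|N|^2=\mathrm E\langle\Theta-\Theta^B,\Theta-M\rangle=(1-\alpha_n)\mathrm E|\Theta-M|^2\to(1-\alpha)t_0=\varphi(t_0,v).$$
Thus $\mathrm E|N|^2=\rho_n+o(1)$. By Jensen's inequality, $\mathrm E|N|^4\le16\,\mathrm E|\Theta-M|^4=O(1)$.

*Step 4: restriction to $\mathcal F_n$.* Let $\tilde\Theta$ be any estimator and $D=\tilde\Theta-\Theta^B$. Define
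$$\pi=\Pr(G\mid X_n),\quad e=\mathrm E[|N|^2\mid X_n],\quad e'=\mathrm E[|N|^21_{G^c}\mid X_n],\quad b=\mathrm E[N1_G\mid X_n].$$
Since $b=-\mathrm E[N1_{G^c}\mid X_n]$, we have $|b|^2\le e'$. On the event $\{\pi\ge1/2\}$,
$$\mathrm E[|D+N|^21_G\mid X_n]=\pi|D|^2+2\langle D,b\rangle+e-e'\ge\tfrac14|D|^2+e-5e' .$$
Now $\Pr(\pi<1/2)\le2\Pr(G^c)\to0$. The fourth-moment bound therefore gives $\mathrm Ee'\to0$ and $\mathrm E[e1_{\{\pi<1/2\}}]\to0$. The worst-case risk over $\mathcal F_n$ is at least $\mathrm E[|D+N|^21_G]$, so
$$\sup_{\Theta\in\mathcal F_n}\mathrm E|\tilde\Theta-\Theta|^2\ge\rho_n+\tfrac14\mathrm E\big[|\tilde\Theta-\Theta^B|^21_{\{\pi\ge1/2\}}\big]-o(1). \tag{A5}$$
The expectation on the right is under the prior, and the $o(1)$ does not depend on $\tilde\Theta$. With Step 1, this proves (3) and (i) for $c<1$.

Suppose in addition that $\Pi_i\succeq L^{-1}I$. Then $1-\alpha\ge\kappa/(L^4+\kappa)$, and Lemma 2 gives
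$$(1-\alpha_n)L^{-1}I\preceq\Theta\preceq3L\big(1+\|V\|\|W_0^{-1}\|\big)I .$$
So, with probability tending to one, the spectrum of $\Theta$ lies in an interval $[h_0,h_1]\subset(0,\infty)$ depending only on $L$ and $c$. Including this event in $G$ proves the statement following Theorem 2.

*Step 5: the case $c\ge1$.* By Lemma 1(iii), $R_n\le t(M^\circ)$. For $\epsilon>0$ we have $t(M^\circ+\epsilon I)\ge t(M^\circ)-2L\epsilon-\epsilon^2$. Also $t-\varphi(t,v)\le t^2/v$. Hence, for every $\kappa'\in(0,\infty]$,
$$0\le t(M^\circ)-\rho_n(\kappa')\le2L\epsilon+\epsilon^2+\frac{L^4}{\kappa'\epsilon^2}. \tag{A6}$$
Indeed, if $t(M^\circ+\epsilon I)\ge0$, use this point in (1). Otherwise $t(M^\circ)\le2L\epsilon+\epsilon^2$. Since $\kappa_n\to\infty$, it follows that $\rho_n=t(M^\circ)+o(1)$.

Fix $c'\in(0,1)$ and let $n'=\lceil p/c'\rceil$, which exceeds $n$ for large $n$. Additional observations cannot increase the minimax risk. So the case already proved gives $R_n\ge\rho_n(p/(n'-p))-o(1)$. Apply (A6), let $c'\uparrow1$, and then let $\epsilon\downarrow0$. This gives $R_n\ge t(M^\circ)-o(1)$. □

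**Proof of Theorem 3.** Let $\beta=1-1/c$ and $\tau^2=\beta-\beta^2/2$. Choose $\eta\in(0,\beta)$ so small that
$$(1-4\eta)(\sqrt\beta-\sqrt\eta)^2>\tau^2 .$$
Take the targets $\beta I$ and $\eta I$, with radii $(\tau,\infty)$ for the first class and $(\infty,\eta)$ for the second. The two minimax risks are at most $\tau^2$ and $\eta^2$.

Let $P$ be a uniformly random orthogonal projection of rank $p-n$. For $s\in\{1,\eta\}$ put $\Theta_s=sP+\epsilon(I-P)$, and let $\mathbb P_s$ be the resulting mixture law of $X_n$. This law is invariant under orthogonal maps acting on the left, so the conditional law of $X_n$ given $X_n'X_n$ does not depend on $s$. Moreover,
$$\epsilon X_n'X_n\overset{d}{=}V_1+(\epsilon/s)V_2,$$
with independent $V_1\sim W_n(n,I)$ and $V_2\sim W_n(p-n,I)$. The matrix $V_1$ has a density, and translation is continuous in $L^1$. So for fixed $n$ the right side converges to $V_1$ in total variation as $\epsilon\to0$. Choose $\epsilon=\epsilon_n\to0$ such that the total variation distance between $\mathbb P_1$ and $\mathbb P_\eta$ tends to zero.

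We have $|\Theta_1-\beta I|^2\to\beta-\beta^2<\tau^2$, and $|\Theta_\eta-\eta I|\le\eta$ for large $n$. So $\Theta_1$ and $\Theta_\eta$ eventually lie in the first and second class, respectively.

Suppose that $\tilde\Theta$ has worst-case risk at most $\eta^2+o(1)$ on the second class. Since $|\Theta_\eta|\le\eta$, we get $\mathrm E|\tilde\Theta|^2\le4\eta^2+o(1)$ under $\mathbb P_\eta$. Hence $|\tilde\Theta|\le\sqrt\eta$ with probability at least $1-4\eta-o(1)$ under both mixtures. Since $|\Theta_1|^2\to\beta$, the worst-case risk on the first class is at least $(1-4\eta)(\sqrt\beta-\sqrt\eta)^2-o(1)$. This limit exceeds $\tau^2$. □

**Proof of Theorem 4.** Replace $(\Theta,U,\kappa_n,\kappa)$ by $(\Sigma_n,S_n,p/n,c)$. By (A1), $S_n-\Sigma_n=\Sigma_n^{1/2}\Delta\Sigma_n^{1/2}$, where $\Delta$ has mean zero and is regular with variance $c$. The proofs of Theorem 1 and of Step 1 therefore apply unchanged.

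For the lower bound, use the inverse Wishart prior
$$\Sigma_n=M^{1/2}(aW_0^{-1})M^{1/2},\qquad W_0\sim W_p(a+p+1,I),$$
and put $\alpha_n=n/(n+a)$. The posterior law of $\Sigma_n^{-1}$ is $W_p\big(n+a+p+1,(nS_n+aM)^{-1}\big)$, so
$$\mathrm E[\Sigma_n\mid X_n]=\alpha_nS_n+(1-\alpha_n)M .$$
If $\alpha_n\to\alpha'\in(0,1)$, then by (A1) the matrix $aW_0^{-1}-I$ is regular with variance $\lim p/a=c\alpha'/(1-\alpha')$. Thus (A4) holds. The rest of Steps 2–4 uses only this regularity, the form of the posterior mean and unbiasedness. It therefore applies for every $c\in(0,\infty)$. □

**Proof of Corollary 1.** The new target replaces $t(M)$ by $\min\{t(M),\tau^2-|M-\Pi|^2\}$, so the objective increases nowhere. If the stated inequality fails, the value at $M_n$ is unchanged. If it holds, that value decreases or $M_n$ leaves the class. The new maximum is attained and the old maximizer was unique, so the maximum strictly decreases. □

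**Proof of Theorem 5.** *The targets.* Let $\kappa=c/(1-c)$. Let $s_0$ maximize $\varphi(1-(s-1)^2,\kappa s^2)$ over $s\in[1,2]$, and call the maximum $\rho_*>0$. Fix $\beta\in(0,1)$ with $\beta^2\log5\le\gamma$, and put $q=\lfloor\beta p\rfloor$. Write $A_{[q]}$ for the leading $q\times q$ block of $A$, and let
$$\xi(A)=p^{-1}\|(A-s_0I)_{[q]}\|_{tr}.$$

Consider the symmetric matrices supported on this block with spectral norm at most one. They have a $1/2$-net $\mathcal N$ in spectral norm that contains $0$ and has at most $5^{q(q+1)/2}\le e^{\gamma p^2}$ elements. For $A\in\mathcal N$ take
$$\Pi_A=I-A/4,\qquad \tau_A^2=1+|A|^2/16+(s_0-1)\bar A/2 .$$
By duality of the spectral and trace norms,
$$t(M)=1-|M-I|^2-\tfrac12\max_{A\in\mathcal N}\langle M-s_0I,A\rangle\le1-|M-I|^2-\tfrac14\xi(M). \tag{A7}$$
Since $t(s_0I)=1-(s_0-1)^2$, condition (C1) holds and $\liminf\rho_n\ge\rho_*$. We construct an estimator whose worst-case risk stays below $\rho_*$.

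*The estimator.* Let $\hat\Theta$ be the estimator (2) built from the single target $I$, and let $r_0(\Theta)$ be its risk. For $\Theta\in\mathcal F_n$, put $s=\max(1,\bar\Theta)\in[1,2]$ and $d=|\Theta-sI|$. By (A7),
$$d^2=|\Theta-I|^2-(s-1)^2\le1-(s-1)^2-\xi(\Theta)/4 .$$
For $t\le1$ and $v\ge\kappa$ we have $\partial\varphi/\partial t\ge c^2$. So Theorem 1 gives, uniformly on $\mathcal F_n$,
$$r_0(\Theta)\le\min\{d^2,\ \rho_*-c^2\xi(\Theta)/4\}+o(1). \tag{A8}$$

Let $H$ be the matrix sign of $(\hat\Theta-s_0I)_{[q]}$, extended by zeros. Then $|H|\le1$ and $\langle H,\hat\Theta-\Theta\rangle\ge\xi(\hat\Theta)-\xi(\Theta)$. For $0<\epsilon\le c^2/16$, the risk $r_\epsilon$ of $\hat\Theta-\epsilon H$ therefore satisfies
$$r_\epsilon(\Theta)\le\min\big\{(d+\epsilon)^2,\ \rho_*-c^2\xi(\Theta)/8-2\epsilon\,\mathrm E\xi(\hat\Theta)+\epsilon^2\big\}+o(1). \tag{A9}$$

*A lower bound for $\mathrm E\xi(\hat\Theta)$.* We claim that there are $\eta,\eta_1>0$ such that $\mathrm E\xi(\hat\Theta)\ge\eta_1-o(1)$, uniformly over $\Theta\in\mathcal F_n$ with $d^2\ge\rho_*/2$ and $\xi(\Theta)\le\eta$.

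By Lemma A1, $\hat\alpha=d^2/(d^2+\kappa\bar\Theta^2)+o_P(1)$ uniformly on this set. So $\hat\alpha$ exceeds a positive constant with probability tending to one. Since $\hat M$ is scalar,
$$\xi(\hat\Theta)\ge\hat\alpha\,p^{-1}\inf_{x\in\mathbb R}\|U_{[q]}-xI\|_{tr}.$$
By Theorem 3.2.11 of Muirhead [26], $U_{[q]}$ has the law of $\Theta_{[q]}^{1/2}Z\Theta_{[q]}^{1/2}$, where $Z=(n-p-1)W_1^{-1}$ and $W_1\sim W_q(n-p+q,I)$. The norm $\|Z\|$ converges in probability to a constant, and the spectral distribution of $Z$ has a nondegenerate limit. Hence $p^{-1}\inf_x\|s_0Z-xI\|_{tr}$ converges in probability to a positive constant.

Put $F=\Theta_{[q]}^{1/2}-\sqrt{s_0}I$. Since $(\sqrt u-\sqrt{s_0})^2\le|u-s_0|$, we have $\|F\|_F^2\le\eta p$. Therefore
$$\big\|\Theta_{[q]}^{1/2}Z\Theta_{[q]}^{1/2}-s_0Z\big\|_{tr}\le\|Z\|\big(2\sqrt{s_0}\|F\|_{tr}+\|F\|_F^2\big)\le p\|Z\|(2\sqrt{2\eta}+\eta).$$
Taking $\eta$ small proves the claim.

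*Conclusion.* Apply (A9) separately when $d^2<\rho_*/2$, when $\xi(\Theta)>\eta$, and in the remaining case. This gives
$$\limsup\sup_{\mathcal F_n}r_\epsilon\le\max\big\{(\sqrt{\rho_*/2}+\epsilon)^2,\ \rho_*-c^2\eta/8+\epsilon^2,\ \rho_*-2\epsilon\eta_1+\epsilon^2\big\}.$$
The right side is less than $\rho_*$ for small $\epsilon$. □

**Proof of Theorem 6.** It suffices to work along the subsequences of Step 2 in the proof of Theorem 2, with the prior constructed there. Here $t_0v>0$ because $\liminf\rho_n>0$. By (3) and (A5), it is enough to find $\eta>0$ such that $D=\tilde\Theta-\Theta^B$ satisfies $\liminf\Pr(|D|\ge\eta)>0$.

Let $m=n-a$, $T=W_0/m$, $y=\lim p/m\in(0,1)$ and $b_0=\lim a/m>0$. By Lemma 2,
$$S_n=\frac mnQ^{-1/2}TQ^{-1/2},\qquad \Theta^B=Q+\frac anS_n^{-1}=Q^{1/2}\Big(I+\frac amT^{-1}\Big)Q^{1/2}.$$
The norms of $Q$, $Q^{-1}$ and $(\Theta^B)^{-1}$ are bounded, and those of $T$ and $S_n$ are $O_P(1)$.

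(a) Let $f(x)=x/(x+b_0)$. Let $h$ be the monic quadratic orthogonal to $1$ and $x$ in $L^2(\mu_y)$. It has two simple zeros inside the support of $\mu_y$. Let $g$ be the affine function that agrees with $f$ at these zeros. Since $f$ is strictly concave, $(f-g)h<0$ at all other points of the support. Hence
$$\int fh\,d\mu_y=\int(f-g)h\,d\mu_y<0 .$$

Put $H=Q^{1/2}h(T)Q^{1/2}$. The matrix $h(T)$ is regular, so Lemma A1 and the Marchenko–Pastur theorem give, in probability,
$$\max_j|\langle H,\Psi_j\rangle|\to0,\qquad \langle H,S_n\rangle\to0,\qquad \langle H,(\Theta^B)^{-1}\rangle\to\int fh\,d\mu_y .$$
Let $\Gamma=\tilde\Theta^{-1}$. Since $\sum_j|\beta_j|\le K$, the quantity $\langle H,(\Theta^B)^{-1}-\Gamma\rangle$ tends to a nonzero constant. On the other hand, $(\Theta^B)^{-1}-\Gamma=(\Theta^B)^{-1}D\Gamma$, so its absolute value is at most
$$\|H\|\,\|(\Theta^B)^{-1}\|\,\|\Gamma\|\,|D|=O_P(1)|D| .$$
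This gives the required bound on $|D|$.

(b) Write $[A,B]=AB-BA$ and $T_0=T-I$. Lemma A1, applied to $T_0^2-yI$ and to $T_0$, gives
$$|[Q,T]|^2=2\langle Q^2,T_0^2\rangle-2|Q^{1/2}T_0Q^{1/2}|^2=2y|Q-\bar QI|^2+o_P(1).$$
The leading term is bounded away from zero by assumption. Since $\tilde\Theta$ commutes with $S_n$, we have $[Q,S_n]=[\Theta^B,S_n]=-[D,S_n]$. Therefore
$$|[Q,T]|=\frac nm\big|Q^{1/2}[D,S_n]Q^{1/2}\big|\le O_P(1)|D|,$$
and the required bound follows.

(c) We have
$$D=(\beta_0-\alpha_n)(U-M)+\{\beta_1\Pi_j+\beta_2I-(1-\beta_0)M\}.$$
By (A3) and Lemma A1, the two terms are asymptotically orthogonal, uniformly in $j$ and the weights, and $|U-M|^2\to v/(1-\alpha)$ in probability. Let $d_0>0$ be a lower bound for the distance in the statement. Then
$$|D|^2\ge(\beta_0-\alpha)^2v+(1-\beta_0)^2d_0^2-o_P(1)\ge(1-\alpha)^2\varphi(d_0^2,v)-o_P(1),$$
which completes the proof. □
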